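# Zooming against an Adversary with One-Sided Lipschitz Rewards: Optimal Rates and Dynamic Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Revenue in pricing problems is Lipschitz in only one direction. For stochastic rewards this is enough for adaptive discretization: instances of zooming dimension $z$ admit regret $\tilde O(T^{(z+1)/(z+2)})$. We ask whether it is enough against an adversary.

In general it is not, and we determine the cost. On $[0,1]^d$, under the one-sided condition of Podimata and Slivkins, the minimax regret for adversarial zooming dimension $z$ is $\tilde\Theta(T^{(z^*+1)/(z^*+2)})$, where
$$z^*=z+\frac{(d-z)(d-z-1)_+}{3d-2z}.$$
Thus the usual rate survives exactly when $z\ge d-1$. In dimension zero, the rate is $T^{(d+2)/(d+5)}$ instead of $\sqrt T$.

For single-product pricing and second-price reserves, our algorithm attains the usual rate without knowing $z$. For pricing six or more products, no algorithm does.

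## 1 Introduction

Adaptive discretization handles a large action space by refining only its promising regions. Its regret is governed by the *zooming dimension*, which measures the size of the near-optimal set. Podimata and Slivkins (2025), henceforth [PS], brought this technique to adversarial Lipschitz bandits.

The motivating applications are not Lipschitz. A small price cut loses little revenue, but a small increase can lose a sale. With stochastic rewards this is harmless, because a newly considered arm can be evaluated from fresh samples. Against an adversary, an arm's standing also depends on rounds that have already passed. A two-sided condition lets us infer those rewards from a coarse neighbor, whereas a one-sided condition gives only an upper bound. We ask how much this missing information costs.

**Problem Statement.** The arms are $\mathcal A=[0,1]^d$ with the $\ell_\infty$ norm. The adversary fixes independent random reward functions $g_1,\dots,g_T:\mathcal A\to[0,1]$ with means $\mu_t$. In round $t$ the algorithm plays $x_t$ and observes $g_t(x_t)$. Its regret is
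$$R(T)=\sup_x\sum_{t\le T}\mu_t(x)-\sum_{t\le T}g_t(x_t).$$
Throughout, $d$ is a constant and $T$ is large.

A *node* $u$ is a dyadic cube of side $L(u)$, half-open except at the boundary of $\mathcal A$. It has a known representative arm $\mathrm{repr}(u)$ within distance $O(L(u))$ of $u$. Rewards are *one-sided* if
$$\mu_t(x)\le\mu_t(\mathrm{repr}(u))+L(u)\qquad\text{for all }t,\ u,\ x\in u.\tag{1}$$
Up to scaling, this is condition (7.1) of [PS], imposed on means. With lower corners as representatives, it follows from *coordinatewise* one-sided Lipschitzness:
$$\mu_t(x)-\mu_t(x')\le\|x-x'\|\qquad\text{whenever }x\ge x'.\tag{2}$$

Let $\mathrm{Gap}_t(x)=\frac1t\sup_y\sum_{\tau\le t}(\mu_\tau(y)-\mu_\tau(x))$, and
$$\mathcal A_r=\{x:\mathrm{Gap}_t(x)\le r\text{ for some }t\in[r^{-2},T]\}.$$
An instance has (adversarial zooming) *dimension at most $z$ with multiplier $\gamma\geq1$* if $\mathcal A_r$ can be covered by $\gamma r^{-z}$ sets of diameter at most $r$, for all $r\in(0,1]$.

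**Our Results.** Write $s=d-z$ and
$$z^*=z+\frac{s(s-1)_+}{d+2s},\qquad \rho=\rho(d,z)=T^{(z^*+1)/(z^*+2)}.$$
We prove that the minimax regret under (1) is $\tilde\Theta(\rho)$ for every $d$ and every $z\in[0,d]$. The penalty also appears under (2) and in pricing itself. For $z=0$ the rates are as follows.

| Rewards | Regret |
|---|---|
| Stochastic, one-sided (standard) | $\tilde O(\sqrt T)$ |
| Adversarial, two-sided Lipschitz [PS] | $\tilde O(\sqrt T)$ |
| Adversarial, condition (1) | $\tilde\Theta(T^{(d+2)/(d+5)})$ |
| Adversarial, condition (2), $d\ge3$ | $\Omega(T^{(d+1)/(d+4)})$ and $\tilde O(T^{(d+2)/(d+5)})$ |
| Adversarial pricing, $d\ge6$ products | $\Omega(T^{1/2+(d-5)/(38d-110)})$ |

Theorem 7.1 of [PS] states the rate $T^{(z+1)/(z+2)}$ under (1), and their Corollary 7.5 states it for multi-product pricing. Our lower bounds show that no algorithm has these guarantees in general. The step that does not transfer is the upper bound in their lemma on singleton sets (Appendix C.3). It bounds the past rewards of a node's ancestors by those of an arm in the node, which needs the other side of the Lipschitz condition.

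Their main theorem, for Lipschitz rewards, is not contradicted. The rate they state for $d=1$ is also correct, and we prove it with a different algorithm.

**Challenges and Techniques.** The hard instances have two phases. The second is a needle-in-a-haystack problem. The first is short, and gives low rewards to almost all of the haystack while sparing the needle. The cumulative rewards therefore have a sharp peak, and the dimension is small. But the algorithm learns where the haystack is only after the first phase has ended.

Our algorithm responds with *audits*. It starts to measure fine-grained arms long before it needs them for earning rewards. Auditing at the final resolution is too expensive when $z<d-1$, so it audits at a coarser resolution that depends on time. The best such schedule matches the lower bound.

**Remarks.** [PS] define the dimension using realized rewards and a finite set of representative arms. They admit gaps up to $r\cdot\mathrm{polylog}(T)$ at times $t>r^{-2}/9$. Our results hold for that definition too. For the upper bound, if the realized rewards satisfy (1), condition on them; the proof uses only the gaps of representatives of nodes with $L(u)\ge1/T$. For the lower bounds, see Appendix B.

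### 1.1 Related Work

**Lipschitz bandits.** Uniform discretization gives the worst-case rate $T^{(d+1)/(d+2)}$ (Kleinberg, 2004; Kleinberg et al., 2019). Zooming is due to Kleinberg et al. (2019) and Bubeck et al. (2011), with matching lower bounds in Slivkins (2014). Recent work covers corruptions (Kang et al., 2023), finer stochastic bounds (Potfer and Perchet, 2026), and adversarial zooming with delays (Liu et al., 2026). These three papers assume two-sided Lipschitzness.

**One-sided rewards and pricing.** Kleinberg and Leighton (2003) obtain the worst-case rate for single-product pricing. Fixed or stochastic one-sided rewards are studied by Dütting et al. (2023), Bacchiocchi et al. (2025) and Lykouris et al. (2025). Dai et al. (2026) give instance-dependent bounds for stochastic pricing, and worst-case bounds for adversarial pricing with menus. We know of no earlier separation between one-sided and two-sided rewards in terms of the zooming dimension.

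**Techniques.** Our subroutine combines known ideas:

- optimistic and biased reward estimates (Auer et al., 2002; Audibert and Bubeck, 2010; Neu, 2015);
- arm-dependent learning rates (Gaillard et al., 2014);
- weights that are kept from becoming small (Herbster and Warmuth, 1998).

Its guarantee has the shape of the Pareto regret frontier of Lattimore (2015). Spending accumulated negative regret appears in Auer and Chiang (2016). Hiding information in early rounds appears in Abbasi-Yadkori et al. (2018), for best-arm identification.

### 1.2 Paper Organization

Section 2 gives the algorithm and Section 3 states the results. Sections 4 and 5 prove the upper and lower bounds. Section 6 treats pricing. The appendices analyze the subroutine and relate realized gaps to expected gaps.

## 2 Our Algorithm: Audited Zooming

Define the algorithm's *lead* over an arm $x$ as
$$\mathrm{Lead}_t(x)=\sum_{\tau\le t}\big(g_\tau(x_\tau)-\mu_\tau(x)\big).$$
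Once the lead over a region is large, the algorithm can afford to treat that region coarsely. We first give a subroutine that competes with a list of arms and estimates its lead over each.

**The Selection Rule.** The subroutine runs for at most $n<T$ rounds on a list $I$ of *entries*. Entry $i$ has an arm $y_i$ and a *tolerance* $\beta_i\in[1,n]$; arms may repeat. Put
$$\lambda_i=\frac{4\ln T}{\beta_i},\qquad H=\sum_i\lambda_i,\qquad \mathrm{cost}(I)=9Hn.$$
We require $\mathrm{cost}(I)\le n$, which implies $|I|\le n$. Each entry has a score $S_i$ and a *credit* $e_i$, both initially zero.

In each round, draw $i_t$ with probabilities $p_i\propto\lambda_i\exp(\lambda_iS_i)$, play its arm, and observe the reward $g$. For each $i$, compute
$$\hat g_i=\frac1{\lambda_i}\ln\Big(1+\frac{\lambda_i\,g\,\mathbf 1\{i=i_t\}}{p_i}\Big),\qquad v_i=\frac{\lambda_i}{p_i+\lambda_i},\qquad S_i'=S_i+\hat g_i+2v_i-g-9H.$$
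Then set $S_i\leftarrow(S'_i)_+$ and $e_i\leftarrow e_i+v_i+(-S'_i)_+$.

**Lemma 2.1.** With probability at least $1-2|I|T^{-4}$, the final credits satisfy
$$e_i-\mathrm{cost}(I)-2\beta_i\ \le\ \sum_t\big(g_t(x_t)-\mu_t(y_i)\big)\ \le\ 2e_i+\beta_i\qquad\text{for all }i,$$
where the sum is over the rounds of this run.

The proof is in Appendix A.

**The Audits.** Let $m=1+\lceil\log_2T\rceil$ and $\mathcal D=\{1,2,4,\dots,2^{m-1}\}$. Round 1 is played arbitrarily. For $n\in\mathcal D$ with $n<T$, *epoch $n$* consists of rounds $n+1,\dots,\min(2n,T)$. There are $m-1$ epochs.

The algorithm has one parameter, a function $\kappa$ with values in $\{1,2,4,\dots\}$. For a *budget* $b\in\mathcal D$ and an epoch $N$, *audit $(b,N)$* has tolerance $\beta=\kappa(N)b$ and uses nodes of side $\beta/N$.

**Algorithm 1 (Audited Zooming).** Initialize $X_b=\mathcal A$ for all $b\in\mathcal D$, and the *floor* $b_0=1$. In each epoch $n$:

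1. **Close audits.** For each $b\ge b_0$ with $\beta=\kappa(n)b\le n$, consider the nodes of audit $(b,n)$ that meet $X_b$. Remove from $X_b$ each node whose total credit in this audit is at least $11m\beta$.
2. **List entries.** For each $b\ge b_0$, create the following groups. Each group has one entry, with arm $\mathrm{repr}(u)$, for each node $u$ of the stated side that meets $X_b$.
   - If $b\le n$: a *play group*, with side $b/n$ and tolerance $b$.
   - For each later epoch $N$ with $\beta=\kappa(N)b\le n$: a group for audit $(b,N)$, with side $\beta/N$ and tolerance $\beta$.
3. **Raise the floor.** While the entries with budgets $b\ge b_0$ have total cost above $b_0$, double $b_0$.
4. **Play.** Run the subroutine afresh on these entries, and add the credits to the respective audits. If there are no entries, play arbitrarily.

Step 3 stops by $b_0=2n$. A nonempty list has cost at most $b_0\le n$, as required.

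## 3 Our Results

**Theorem 3.1.** Fix $z\in[0,d]$, and let $\kappa(n)$ be
$$\max\Big\{1,\ \big(n^d/\rho^{d+1}\big)^{1/(d+s)}\Big\}\tag{3}$$
rounded up to a power of two. Suppose the instance satisfies (1) and has dimension at most $z$ with multiplier $\gamma$. Then, with probability at least $1-T^{-2}$, Algorithm 1 has
$$R(T)\le O\Big(\rho\cdot\big(\gamma\log^{d+4}T\big)^{1/(z+2)}\Big).$$
The algorithm does not use $\gamma$. For $z\ge d-1$ we have $\kappa\equiv1$, so one algorithm serves all such $z$.

**Theorem 3.2.** Let the representatives be lower corners, and fix any algorithm.

- (a) For every $z\in[0,d]$, some instance satisfying (1), of dimension at most $z$ with multiplier $O(\log T)$, forces $\mathbb E R(T)=\Omega(\rho(d,z))$.
- (b) For every $0\le z<d-2$, some instance satisfying (2), of dimension at most $z$ with multiplier $O(1)$, forces $\mathbb E R(T)=\Omega(\rho(d-1,z))$.

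In both parts, every realized reward function satisfies the stated condition.

For $d\ge2$, the dependence of Algorithm 1 on $z$ cannot be removed.

**Proposition 3.3.** Let $d\ge2$. In the setting of Theorem 3.2(a), no algorithm has expected regret $\tilde O(\rho(d,z))$ for both $z=0$ and $z=d-1$.

**Three scales.** When $s>1$, the upper and lower bounds use the same scales. Let $q=T^{-1/((d+2)(d+s)-s(s-1))}$ and
$$\varepsilon=q^{d+2s}\ \ll\ \eta=q^{d+s+1}\ \ll\ \Delta=q^{s-1}\ \ll\ 1.$$
Comparing exponents gives
$$\rho=\varepsilon T,\qquad\Delta\eta=\varepsilon,\qquad\eta^s\varepsilon^{-d}=\varepsilon^2T,\qquad\Delta^s\eta^{-d}=\rho,\qquad\Delta^{-d}\le\rho.\tag{4}$$
In the lower bound, $\varepsilon$ is the height of the needle, $\eta$ is the width of the haystack's cells, and $\Delta$ is the uncertainty in their position.

## 4 Regret Analysis

We condition on the event that Lemma 2.1 holds in every epoch, which has probability at least $1-T^{-2}$. Note that the sets $X_b$ only shrink and the floor only grows.

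**Part I: What an audit certifies.**

**Lemma 4.1.** Suppose Step 1 of epoch $n$ considers a node $u$ in an audit of tolerance $\beta$. If $u$ is removed, then $\mathrm{Lead}_n(x)\ge8m\beta$ for all $x\in u$. Otherwise, $\mathrm{Lead}_n(\mathrm{repr}(u))\le23m\beta$.

*Proof.* The node had an entry in this audit in every epoch $n'\in[\beta,n)$. These epochs cover rounds $\beta+1,\dots,n$, and each had cost at most $b_0\le\beta$. Let $E$ be the node's total credit. Sum Lemma 2.1 over these epochs and bound the first $\beta$ rounds trivially:
$$E-(3m-2)\beta\le\mathrm{Lead}_n(\mathrm{repr}(u))\le2E+m\beta.$$
By (1), the lead over any $x\in u$ is at least the lead over $\mathrm{repr}(u)$ minus $nL(u)=\beta$. Now compare $E$ with $11m\beta$. ∎

**Part II: The floor bounds the regret.**

**Lemma 4.2.** At the end of an epoch with floor $b_0$, the lead over every arm is at least $-4mb_0$.

*Proof.* Fix $x$, and let $b\ge b_0$ be the least budget with $x\in X_b$ in this epoch. It exists because the largest budget is never audited.

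Every epoch $n$ so far has reduced the lead over $x$ by at most $4b$. This is trivial if $b>n$. Otherwise, the play group of budget $b$ contained a node $u\ni x$. Lemma 2.1 bounds the loss to $\mathrm{repr}(u)$ by $3b$, and (1) adds at most $nL(u)=b$.

If $b=b_0$, the claim follows by summing. If $b>b_0$, then $x$ was removed from $X_{b/2}$ at the start of some epoch. By Lemma 4.1 the lead was then at least $4mb$, so it is still nonnegative. ∎

**Part III: Counting nodes.**

**Lemma 4.3.** After Step 1 of epoch $n$, let $b\ge\max(b_0,\sqrt T)$ and $\ell=\kappa(n)b/n$. Then $X_b$ meets $O(\gamma m^s\ell^sL^{-d})$ nodes of any given side $L\le2\ell$.

*Proof.* Let $r=27m\ell$. If $r\ge1$, the claim holds because there are only $L^{-d}$ nodes.

Otherwise, audit $(b,n)$ has just been closed, and $X_b$ is covered by its surviving nodes. For a surviving node $u$, Lemmas 4.1 and 4.2 give
$$n\,\mathrm{Gap}_n(\mathrm{repr}(u))=\mathrm{Lead}_n(\mathrm{repr}(u))-\inf_x\mathrm{Lead}_n(x)\le23m\ell n+4mb_0\le rn.$$
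Also $n\ge r^{-2}$, because $b\ge\sqrt T$. So $X_b$ lies within distance $O(\ell)$ of $\mathcal A_r$. It is therefore covered by $\gamma r^{-z}$ sets of diameter $O(r)$, each meeting $O((r/L)^d)$ nodes. ∎

**Part IV: The final regret bound.**

**Lemma 4.4.** In epoch $n$, each group with budget $b\ge\max(b_0,\rho)$ satisfies
$$\sum_i n/\beta_i=O(\gamma m^s)\,\rho\,(\rho/b)^{z+1}.$$

*Proof.* We use the unrounded $\kappa$ from (3), which affects only constants. Since $\kappa(n)/n$ is nonincreasing and $\rho\ge\sqrt T$, Lemma 4.3 applies to every group. It bounds the sum by $O(\gamma m^s)(\rho/b)^{z+1}$ times
$$P(n)=\kappa(n)^s(n/\rho)^{z+1}$$
for the play group, and times
$$P(n,N)=\kappa(n)^s\,(n/\rho)^{1-s}\,(N/\rho)^d\,\kappa(N)^{-d-1}$$
for audit $(b,N)$. In the latter case, $\kappa(N)\rho\le n\le N\le T$. It remains to show that both quantities are at most $\rho$.

If $s\le1$, then $\kappa\equiv1$, and both are at most $(T/\rho)^{z+1}=\rho$.

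Let $s>1$. By (4), $\kappa(T)=1/\Delta$, so
$$P(n)\le P(T)=\eta^s\varepsilon^{-d-1}=\rho.$$
As a function of $n$, $P(n,N)$ is the maximum of two power functions, so it suffices to check the endpoints.

- At $n=N$, we have $P(N,N)\le P(N)\le\rho$.
- At $n=\kappa(N)\rho\le\rho/\Delta$, the last inequality in (4) gives $\kappa(n)=1$. Hence $P(n,N)=\kappa(N)^{-d-s}(N/\rho)^d$, which is at most $\rho$ by (3). ∎

*Proof of Theorem 3.1.* Each budget has at most $m$ groups. So whenever $b_0\ge\rho$ in Step 3, the cost is $O(\gamma m^{s+2})\rho^{z+2}b_0^{-z-1}$. This is at most $b_0$ once
$$b_0\ge b^*:=C\rho\,(\gamma m^{s+2})^{1/(z+2)},$$
for a large enough constant $C$. Hence the floor never exceeds $2b^*$, and Lemma 4.2 gives $R(T)\le8mb^*$. ∎

## 5 Lower Bounds

### 5.1 A Common Template

Our hard instances are random. Each has $n\le T/2$ i.i.d. rounds (phase 1) followed by $T-n$ i.i.d. rounds (phase 2). An instance comes with a *hint* $h$ and a *secret arm* $x^*$. Given $h$, the secret is uniform among $K\ge16$ candidates. Phase 2 depends only on $(h,x^*)$. We require the following, for some $\varepsilon_0>0$.

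- **(H1)** Playing $x^*$ throughout earns, in expectation, at most $\varepsilon_0T/8$ less than playing the best arm of each phase.
- **(H2)** Given $h$, each candidate $y$ has a set $B_y$ of arms, and each arm lies in at most two of these sets. In phase 2, arms outside $B_{x^*}$ are suboptimal by at least $\varepsilon_0$.
- **(H3)** There are laws $P_h(x)$ such that the phase-2 feedback at $x\notin B_{x^*}$ has law $P_h(x)$. At $x\in B_{x^*}$, its law $P'$ satisfies $\mathrm{KL}(P_h(x)\,\|\,P')\le K/(64T)$.

Call an algorithm *uninformed* if the joint law of $h$, $x^*$ and the phase-1 history is within total variation $1/4$ of a *reference law*. By this we mean a law under which $x^*$ is uniform among the candidates given both $h$ and the history.

**Lemma 5.1.** If the algorithm is uninformed, or its expected regret within phase 1 is at least $\varepsilon_0T$, then $\mathbb ER(T)\ge\varepsilon_0T/8$.

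*Proof.* Let $R_1,R_2\ge0$ be the expected regrets within the two phases. By (H1), $\mathbb ER(T)\ge R_1+R_2-\varepsilon_0T/8$. So it suffices to show that an uninformed algorithm has $R_2\ge\varepsilon_0T/4$.

Start from the reference law and run phase 2 with feedback $P_h$. The secret remains uniform, so the expected fraction of phase-2 rounds spent in $B_{x^*}$ is at most $2/K\le1/8$. Switching to the true phase-2 feedback gives KL divergence at most $1/32$, by the chain rule and (H3). By Pinsker's inequality, this changes the fraction by at most $1/8$. Switching to the true phase-1 law changes it by at most $1/4$. The fraction is thus at most $1/2$, and (H2) finishes the proof. ∎

**From functions to rewards.** In this section we specify phase $j$ by a function $f_j:\mathcal A\to[-1,1]$. For $|a|\le1/2$, let $Q(\omega,a)$ be the $\omega$-quantile of the density $1+a(2y-1)$ on $[0,1]$. Set
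$$g_t(x)=Q\big(\omega_t,\ f_j(x)/(2d+2)\big),$$
with independent uniform $\omega_t\in[0,1]$.

This density has mean $1/2+a/6$, and two such densities have KL divergence $O((a-a')^2)$. Moreover, $0\le\partial Q/\partial a\le1/2$. So if $f_j$ satisfies (1) or (2) with Lipschitz constant $2d+2$, every realized $g_t$ satisfies it with constant 1. Below we measure gaps and regret in the units of $f_j$, which changes them by a constant factor.

### 5.2 Proof of Theorem 3.2(a)

Assume first that $s>1$. Take the scales in (4), multiply $\varepsilon$ by a small constant $\theta$, and round all three down to powers of two. Let $n=\lfloor\varepsilon T/(16d\Delta)\rfloor$. Then $n/T=\Theta(\eta)$ and $n/T\le\eta$.

**Construction.** Build a Cantor set starting from the node $[0,1/2)^d$. At step $j$, keep $2^{\lfloor zj\rfloor-\lfloor z(j-1)\rfloor}$ children of each kept node. Let $Z$ be the lower corners of the kept nodes of side $\eta$. Then $|Z|=\Theta(\eta^{-z})$. For $r\ge\eta$, the set $Z$ is covered by $O(r^{-z})$ cubes of side $r$, and any such cube contains an $O(r^z)$ fraction of $Z$.

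The hint $h$ is uniform in $\eta\mathbb Z^d\cap[0,\Delta)^d$. The haystack is $Y=Z+h+[0,\eta)^d$, and $x^*$ is uniform in $Y\cap\varepsilon\mathbb Z^d$. By (4),
$$K=\Theta(\eta^s\varepsilon^{-d})=\Theta(\theta^{-d-2}\varepsilon^2T),\tag{5}$$
and for every fixed $x$,
$$\Pr\big[\|x^*-x\|\le O(\eta)\big]=O\big(\Delta^z(\eta/\Delta)^d\big)=O(1/\rho).\tag{6}$$

Let $S_0$ be the set of lower corners of all nodes of side $\eta$. The *live* arms are $S=S_0\cup\{\mathrm{repr}(u):u\ni x^*\}$, and the others are *dead*. Define
$$f_1(x)=\begin{cases}-\mathrm{dist}(x,Z)&x\in S\\-1&x\notin S,\end{cases}\qquad f_2(x)=-\mathrm{dist}(x,Z\cup Y)+\varepsilon\,\mathbf 1\{x=x^*\}.$$
Any node containing a live arm has a live representative, so $f_1$ satisfies (1). Any node containing $x^*$ has representative $x^*$ or side above $\varepsilon$, so $f_2$ satisfies (1) with constant 2.

**The dimension is at most $z$.** At time $t$, the average reward is $\alpha f_1+(1-\alpha)f_2$, where $\alpha=\min(1,n/t)\ge n/T$. It is nonnegative on $Z$, and $f_1,f_2\le0$ away from $x^*$. Hence an arm with gap at most $r$ lies within $2r$ of $Z\cup Y$.

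For $r\ge n/T$, this neighborhood is covered by $O(r^{-z})$ sets of diameter $r$. For $r<n/T$, the arm must also be live, which leaves only $O(\eta^{-z}+\log T)$ arms.

**Regret.** Take $\varepsilon_0=\varepsilon$ and $B_y=\{y\}$. Since $f_1(x^*)\ge-\Delta$, (H1) holds. (H2) is immediate, and (H3) follows from (5) for small $\theta$.

Suppose the expected phase-1 regret is below $\varepsilon T$. Couple the run with a *null run*, in which only $S_0$ is live. The null run is independent of $(h,x^*)$, so it provides a reference law. Let $M=\lceil8\varepsilon T\rceil$. The two runs can differ in phase 1 only if one of the following occurs.

- The true run pulls dead arms $M$ times. Each such pull costs 1, so this has probability at most $1/8$.
- One of the null run's first $M$ pulls outside $S_0$ is within $\eta$ of $x^*$. By (6), this has probability $O(M/\rho)=O(\theta)\le1/8$.

So the algorithm is uninformed, and Lemma 5.1 gives regret $\Omega(\varepsilon T)=\Omega(\rho)$.

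For $s\le1$, the claim is the usual stochastic lower bound. Take $n=0$, and let $\eta=\varepsilon$ be a power of two of order $\theta T^{-1/(z+2)}$. Add grid points to $Z$ if needed so that $|Z|\ge16$, and put $Y=Z$. Lemma 5.1 applies directly. ∎

### 5.3 Proof of Theorem 3.2(b)

Construct $Z$, $Y$ and $x^*$ as above in dimension $d-1$, with the scales for $(d-1,z)$, and let $n=\lfloor\varepsilon T/(16d\Delta)\rfloor$. Map them into $[0,1]^d$ by
$$y\mapsto\tfrac12\mathbf 1+\tfrac1{4d}\Big(y,\ -\sum_iy_i\Big),$$
keeping their names. They now lie on the hyperplane $\phi(x)=0$, where $\phi(x)=\sum_ix_i-d/2$.

Let $S_0=\{x:\phi(x)\le-\eta\}$ and $S=S_0\cup\{x:x\le x^*\}$. Put $\varepsilon_0=\varepsilon/(8d)$ and
$$\psi_W(x)=\min\big\{\mathrm{dist}(x,W)+2|\phi(x)|,\ \|x\|\big\}.$$
Define $f_1=-\psi_Z$ on $S$ and $f_1=-1$ elsewhere, and
$$f_2(x)=-\psi_{Z\cup Y}(x)+\big(\varepsilon_0-\|x-x^*\|\big)_+.$$
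Since $S$ is downward closed, both functions satisfy (2) with constant $2d+2$.

The origin has value 0 in both phases. For $r\ge n/(2T)$, an arm with gap at most $r$ is therefore within $O(r)$ of $Z\cup Y\cup\{0\}$, as before. For smaller $r$, such an arm $x$ must be live, and there are two cases.

- If $x\in S_0$, its average reward is at most $-\min(2\eta,\|x\|)$. So $\|x\|\le r$.
- Otherwise $x\le x^*$ and $\|x-x^*\|\le|\phi(x)|<\eta$. Then $f_j(x^*)-f_j(x)\ge\|x-x^*\|$ for $j=1,2$. So $\|x-x^*\|\le r$.

Thus the dimension is at most $z$ with a constant multiplier.

Let $B_y$ be the open ball of radius $\varepsilon_0$ around candidate $y$; these balls are disjoint. We have $f_1(x^*)\ge-\Delta/4$, and $S\setminus S_0$ lies within $\eta$ of $x^*$. The regret argument of Section 5.2 now applies unchanged. ∎

### 5.4 Proof of Proposition 3.3

Let $z=d-1$ and fix a small constant $a>0$. Repeat Section 5.2 with
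$$\Delta=T^{-a},\qquad\varepsilon=\theta(T\Delta)^{-1/(d+1)},\qquad\eta=\varepsilon/\Delta,$$
rounded to powers of two, and make two changes. Build $Z$ inside $[0,\Delta)^d$, keeping $\min\{(\Delta/r)^d,r^{-z}\}$ nodes of each side $r\le\Delta$. In the definitions of $f_1$ and $f_2$, replace $Z$ by $\{0\}$, leaving $Y$ as it is.

For small $a$ we have $|Z|=\eta^{-z}$, so $K=\eta\varepsilon^{-d}=\Theta(\theta^{-d-1}\varepsilon^2T)$. Also $f_1(x^*)\ge-2\Delta$. The dimension bound and (H1)–(H3) hold as before.

The null instance, continued for all $T$ rounds, now has dimension 0. An algorithm that is optimal for dimension 0 therefore makes $\tilde O(T^{(d+2)/(d+5)})$ expected pulls outside $S_0$ in the null run. Each such pull is live in the true instance with probability at most
$$(\eta/\Delta)^d=T^{-d/(d+1)+O(a)}.$$
Since $d/(d+1)>(d+2)/(d+5)$ for $d\ge2$, the algorithm is uninformed when $a$ is small. By Lemma 5.1 its regret is $\Omega(T^{(d+a)/(d+1)})$, whereas $\rho(d,d-1)=T^{d/(d+1)}$. ∎

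## 6 Applications: Dynamic Pricing and Auction Tuning

### 6.1 One Price

In a second-price auction with reserve $x$ and top two values $v\ge\pi$, the revenue is $\max(x,\pi)\mathbf 1\{x\le v\}$. Posted pricing is the case $\pi=0$. These functions satisfy (2), as noted in [PS]. Since $z\ge d-1$ always holds for $d=1$, Theorem 3.1 gives the following.

**Corollary 6.1.** For adversarial posted pricing and second-price reserve tuning, Algorithm 1 with $\kappa\equiv1$ has regret $\tilde O(\gamma^{1/(z+2)}T^{(z+1)/(z+2)})$ with probability at least $1-T^{-2}$. It needs neither $z$ nor $\gamma$.

### 6.2 Multi-Product Pricing with Single-Demand Buyers

The seller posts prices $x\in[0,1]^d$. A buyer with values $v$ takes a product maximizing $v_i-x_i$, provided this utility is nonnegative. Ties go to the higher price, then to the lower index. The seller observes which product was bought, if any.

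**Theorem 6.2.** Let $d\ge6$ and $k=d-3$. For every algorithm, some pricing instance of dimension 0 with multiplier $O(1)$ forces
$$\mathbb ER(T)=\Omega\big(T^{10k/(19k+2)}\big)=\Omega\big(T^{1/2+(d-5)/(38d-110)}\big).$$

The purchase feedback is richer than in Section 5, so we hide many independent secrets. Information about any of them comes only with lost revenue, and phase 2 determines which one matters.

*Proof.* Let $q=T^{-1/(19k+2)}$, let $\theta$ be a small constant, and set
$$\varepsilon=\theta q^{9k+2},\qquad\eta=q^{8k+4},\qquad\Delta=q^{8k-1},\qquad n=\lfloor\Delta^{-2}\rfloor,\qquad K=\lfloor\eta/\varepsilon\rfloor.$$
Products $3,\dots,d$ are called *premium*. Write $x=\bar p+y$, where $\bar p=(\frac12,\frac12,\frac34,\dots,\frac34)$. The set of *cells* is
$$\mathcal C=\Big\{c\in(2\eta\mathbb Z)^{k+1}:\ \sum_ic_i=0,\ \|c\|\le\Delta\Big\}.$$
It has $\Theta(q^{-5k})$ elements, so
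$$K=\Theta(\theta^{-3}\varepsilon^2T),\qquad|\mathcal C|^2=\Theta(\varepsilon T/\theta),\qquad\frac n{T|\mathcal C|}=\Theta(\eta),\qquad\eta^2\le T^{-1/2}=o(\varepsilon).\tag{7}$$

Each cell draws an independent uniform $\sigma_c\in\{0,\varepsilon,\dots,(K-1)\varepsilon\}$. Its *target* is $x^c=\bar p+(\sigma_c+\varepsilon,\,-\sigma_c,\,c)$. The hint $h$ is an independent uniform cell, and $x^*=x^h$.

**Background buyers.** Each phase has an *anchor* price vector $a$. All unspecified values are zero. For each product $i$, a buyer valuing it at $a_i$ arrives with probability $1/(2d)$, and a buyer valuing it at 1 arrives with probability $\nu=1/(100d)$. Special buyers, described below, have total probability at most $\nu$. All remaining buyers value nothing.

Let $A=1/(2d)+\nu$. We use two facts.

- For $x\le a$, the background revenue is $A\sum_ix_i$. Any $x\not\le a$ earns at least $1/(4d)-2\nu=\Omega(1)$ less in total than $a$ does.
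- At any price vector, every possible outcome has probability at least $\nu$ from the non-special buyers. So changing the reported choices of a mass $\delta$ of special buyers gives KL divergence $O(\delta^2)$, in either direction.

**Phase 1.** The anchor is $a^{(1)}=\bar p+(2\Delta,2\Delta,\Delta,\dots,\Delta)$. For each cell $c$ and each $j\in\{1,2\}$, a *tester* arrives with probability $\nu/(2|\mathcal C|)$. She has value $x^c_i+1/8$ for each $i\in\{j,3,\dots,d\}$. A cell *fails* at $x$ if one of its two testers does not buy a premium product. Let $F(x)$ be the fraction of cells that fail.

No cell fails at $a^{(1)}$, because $\max_ic_i\ge0$. No cell fails at a target either: the target's own testers break their tie toward a premium product, and distinct cells satisfy $\max_i(c'_i-c_i)\ge2\eta$.

At any $x\le a^{(1)}$, no tester pays more than she does at $a^{(1)}$. A tester who buys no premium product pays at least $1/5$ less. So $a^{(1)}$ is optimal in phase 1, and the phase-1 gap $G_1$ satisfies
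$$G_1(x)=\Omega\big(\|x-a^{(1)}\|+F(x)\big)\ \text{ for all }x,\qquad G_1(x^*)=O(\Delta).\tag{8}$$

**Phase 2.** The anchor is $a^{(2)}=\bar p+(\eta,\eta,h)$. Write $\sigma=\sigma_h$. A special buyer arrives with probability $8A\eta$. She draws $w$ uniformly from $[-\eta,\eta]$ and values products 1 and 2 at $\frac12+w$ and $\frac12-w$. If $w\in(\sigma,\sigma+\varepsilon)$, her first value is raised to $x_1^*$.

Fix $x\le a^{(2)}$, and put $u=y_1+y_2$ and $\xi=x-x^*$. Special buyers with $w\in(-y_2,y_1)$ pay nothing, except for a set of length $J\le\min(u_+,\varepsilon)$ who buy because of the raise. Here $J=0$ unless $y_1\in(\sigma,\sigma+\varepsilon]$. No special buyer pays more than $\frac12+\eta$, and at $x^*$ all of them pay at least $\frac12-\eta$.

Let $G_2(x)$ be the expected phase-2 revenue of $x^*$ minus that of $x$. It follows that
$$
\begin{aligned}
G_2(x)&\ge A\Big(\varepsilon+|u|-2J+\sum_{i\ge3}|\xi_i|\Big)-O(\eta^2)\\
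&\ge A\Big(|\xi_1+\xi_2|+\sum_{i\ge3}|\xi_i|\Big)-O(\eta^2).
\end{aligned}\tag{9}
$$
For $x\not\le a^{(2)}$ we have $G_2(x)=\Omega(1)$.

**The dimension is 0.** Suppose $\mathrm{Gap}_t(x)\le r$ with $t\ge r^{-2}$. We may assume that $r$ is below a small constant. Let $\alpha=\min(1,n/t)$. Since $n\le\Delta^{-2}$, we have $\alpha\Delta\le t^{-1/2}\le r$. Comparing $x$ with $x^*$ gives
$$\alpha G_1(x)+(1-\alpha)G_2(x)\le r+\alpha G_1(x^*)=O(r).$$
Both terms on the left are at least $-O(\eta^2)$, so each is at most $O(r)$.

If $\alpha\ge1/2$, then (8) puts $x$ within $O(r)$ of $a^{(1)}$. Otherwise $x\le a^{(2)}$, and (9) gives $|\xi_1+\xi_2|+\sum_{i\ge3}|\xi_i|=O(r)$. There are two cases.

- If cell $h$ does not fail at $x$, its testers' choices imply $\xi_1,\xi_2\ge\min_{i\ge3}\xi_i\ge-O(r)$.
- If it fails, then $r=\Omega(\alpha/|\mathcal C|)=\Omega(\eta)$ by (7) and (8). Hence $\xi_1,\xi_2\le2\eta=O(r)$.

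In both cases $\|\xi\|=O(r)$. So $\mathcal A_r$ lies in two balls of radius $O(r)$.

**Regret.** We apply Lemma 5.1 with $\varepsilon_0=A\varepsilon/2$. The shortfall in (H1) is $O(n\Delta+\eta^2T)=O(\sqrt T)=o(\varepsilon T)$.

To the candidate with parameter $\sigma$, assign the set
$$B=\big\{x:\ y_1\in(\sigma,\sigma+\varepsilon]\ \text{ or }\ y_1-y_2\in(2\sigma,2\sigma+2\varepsilon)\big\}.$$
Each arm lies in at most two such sets. Outside $B$ we have $J=0$, so (9) gives (H2).

The raise can change a buyer's choice only if
$$w-y_1\le\max(0,-w-y_2)\le\sigma+\varepsilon-y_1,$$
which implies $x\in B$. It affects a mass $O(\varepsilon)$ of buyers. Taking $P_h$ to be the feedback without the raise, (H3) follows from (7) for small $\theta$.

Finally, suppose the expected phase-1 regret is below $\varepsilon_0T$. As in Assouad's method, we alter one cell at a time. Define a reference law in which the testers of cell $h$ always report their favorite premium product. This feedback does not depend on $\sigma_h$, and it differs from the true feedback only where cell $h$ fails. The true phase-1 run is independent of $h$. So by the chain rule, (7) and (8),
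$$\mathrm{KL}(\text{true}\,\|\,\text{reference})\le O(|\mathcal C|^{-2})\;\mathbb E\sum_{t\le n}F(x_t)=O(\varepsilon T/|\mathcal C|^2)=O(\theta).$$
For small $\theta$, Pinsker's inequality shows that the algorithm is uninformed. Lemma 5.1 gives regret $\Omega(\varepsilon T)=\Omega(T^{10k/(19k+2)})$. ∎

## 7 Conclusion

Against an adversary, the second side of the Lipschitz condition supplies information about the past that cannot be collected later. We have determined the cost of losing it under condition (1), and shown that a polynomial cost remains in multi-product pricing.

Two questions are left open. Under condition (2), our bounds for $z=0$ differ by $O(1/d^2)$ in the exponent. For multi-product pricing, we have not determined the optimal exponent, nor whether the usual zooming rate is attainable with two to five products.

## References

- Y. Abbasi-Yadkori, P. Bartlett, V. Gabillon, A. Malek, M. Valko. Best of both worlds: stochastic & adversarial best-arm identification. COLT, 2018.
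- J.-Y. Audibert, S. Bubeck. Regret bounds and minimax policies under partial monitoring. JMLR, 2010.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- P. Auer, C.-K. Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. COLT, 2016.
- F. Bacchiocchi, M. Castiglioni, A. Marchesi, N. Gatti. Regret minimization for piecewise linear rewards: contracts, auctions, and beyond. arXiv:2503.01701, 2025.
- S. Bubeck, R. Munos, G. Stoltz, C. Szepesvári. X-armed bandits. JMLR, 2011.
- Y. Dai, T. Lin, A. Slivkins. The power of two choices in dynamic pricing: as good as full feedback, instance-wise. arXiv:2611.10345, 2026.
- P. Dütting, G. Guruganesh, J. Schneider, J. Wang. Optimal no-regret learning for one-sided Lipschitz functions. ICML, 2023.
- P. Gaillard, G. Stoltz, T. van Erven. A second-order bound with excess losses. COLT, 2014.
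- M. Herbster, M. Warmuth. Tracking the best expert. Machine Learning, 1998.
- Y. Kang, C.-J. Hsieh, T. Lee. Robust Lipschitz bandits to adversarial corruptions. arXiv:2305.18543, 2023.
- R. Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. NIPS, 2004.
- R. Kleinberg, T. Leighton. The value of knowing a demand curve. FOCS, 2003.
- R. Kleinberg, A. Slivkins, E. Upfal. Bandits and experts in metric spaces. JACM, 2019.
- T. Lattimore. The Pareto regret frontier for bandits. NIPS, 2015.
- Y. Liu, Y. Chen, L. Huang. Lipschitz bandits with arbitrary feedback delays. arXiv:2608.15036, 2026.
- T. Lykouris et al. Contextual dynamic pricing with heterogeneous buyers. arXiv:2512.09513, 2025.
- G. Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. NIPS, 2015.
- [PS] C. Podimata, A. Slivkins. Adaptive discretization against an adversary: Lipschitz bandits, dynamic pricing, and auction tuning. arXiv:2006.12367, version of June 2025. Short version in COLT 2021.
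- M. Potfer, V. Perchet. Instance-dependent stochastic Lipschitz bandit. arXiv:2605.29748, 2026.
- A. Slivkins. Contextual bandits with similarity information. JMLR, 2014.

## Appendix A. Multiplicative Update (Proof of Lemma 2.1)

**The scores stay small.** Fix a round. Let $w_i=\exp(\lambda_iS_i)$, $W=\sum_iw_i$ and $U=\sum_i\lambda_iw_i$. Let $a_i=2v_i-g-9H$. Since $H\le1/9$, we have $|a_i|\le2$. By the definition of $\hat g_i$,
$$\sum_i\exp(\lambda_iS_i')=\sum_iw_i\exp(\lambda_ia_i)+Ug\exp(\lambda_{i_t}a_{i_t}).$$
Use $e^x\le1+x+x^2$ for $|x|\le1$, together with $p_iv_i\le\lambda_i$. The first term is at most
$$W+U\sum_ip_i(a_i+4\lambda_i)\le W-U(g+3H).$$
The second term is at most $Uge^{2H}\le U(g+3H)$. So the sum is at most $W$.

Taking positive parts then adds at most $|I|$. Hence $W\le|I|(n+1)\le T^2$ throughout, and so $0\le S_i\le\beta_i$.

**The estimates are accurate.** Condition on the past, and write $\mu=\mu_t(y_i)$ and $G=g_t(y_i)$. Then
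$$\mathbb E\exp(\lambda_i\hat g_i)=1+\lambda_i\mu\le\exp(\lambda_i\mu),$$
$$\mathbb E\exp(-\lambda_i\hat g_i)=1-\lambda_i\mu+\mathbb E\frac{\lambda_i^2G^2}{p_i+\lambda_iG}\le\exp(-\lambda_i\mu+\lambda_iv_i).$$
Let $V_i$ be the sum of $v_i$ over the run. Apply Markov's inequality to the two resulting supermartingales. With probability at least $1-2T^{-4}$,
$$-V_i-\beta_i\le\sum_t\big(\hat g_i-\mu_t(y_i)\big)\le\beta_i.$$

**Combining the two.** Suppose the run has $n'\le n$ rounds. Summing the score updates gives
$$\sum_t\big(g_t(x_t)-\hat g_i\big)=e_i+V_i-9Hn'-S_i.$$
Add the last two displays, and use $0\le V_i\le e_i$ and $0\le S_i\le\beta_i$. A union bound over $i$ completes the proof. ∎

## Appendix B. Realized Gaps in the Lower Bounds

In all our hard instances, with probability at least $1-1/T$,
$$\sup_x\Big|\frac1t\sum_{\tau\le t}\big(g_\tau(x)-\mu_\tau(x)\big)\Big|=O\Big(\sqrt{\tfrac{\log T}{t}}\Big)\qquad\text{for all }t\le T.$$
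To see this, treat the two i.i.d. phases separately.

- In Section 5, the rewards come from the one-parameter Lipschitz family $Q(\cdot,a)$. Hoeffding's inequality and a union bound over a $1/T$-grid of parameters suffice.
- In Section 6, the buyers who choose product $i$ at prices $x$ form an intersection of $d$ halfspaces. These sets have bounded VC dimension, so the VC inequality applies.

On this event, every arm admitted at scale $r$ by the definition in [PS] lies in $\mathcal A_{r'}$ for some $r'=r\cdot\mathrm{polylog}(T)$. Each set of diameter $r'$ is covered by $\mathrm{polylog}(T)$ sets of diameter $r$. So our instances also have dimension at most $z$ in the sense of [PS], with a polylogarithmic multiplier.

Finally, the expected regret against the best arm for the realized rewards is at least $\mathbb ER(T)$. All our lower bounds therefore apply to the definitions of [PS].
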